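\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}

\begin{document}

\title{Remote Source Coding under Strong Gaussian Noise:\\ L\'evy Channels and the Value of Exponentially Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CEO problem is studied for a real memoryless source observed by $M$ agents in independent Gaussian noise of variance $\sigma^2$. For non-Gaussian sources, the known power and entropy-power bounds on the sum rate differ by a term of order $\sigma^2$, which is the order of the upper bound itself. The main result gives the exact coefficient of $\sigma^2$. Let $\sigma\to\infty$ with $M/\sigma^2\to\infty$ and $2\sigma^{-2}\log M\to b^2$. At any fixed distortion above the noiseless minimum, the sum rate divided by $\sigma^2/2$ converges to the least average Fisher information of a time-shared L\'evy channel that meets the distortion and has jumps of size at most $b$. This holds for a general class of distortion measures, including mean-squared error for every source of finite variance. One-bit threshold quantizers followed by Slepian--Wolf coding attain the limit. Under mean-squared error, Gaussian test channels attain it when $b=0$. When $b>0$ they are strictly suboptimal for several broad classes of sources, and the factor they lose can be arbitrarily large.
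\end{abstract}

\section{Introduction}

In the CEO problem~\cite{BZV}, $M$ agents separately compress noisy observations of a source, and a central decoder estimates the source from their messages. For a Gaussian source in Gaussian noise under mean-squared error, the problem is solved~\cite{VB,Oohama98,Oohama05,PTR}. Eswaran and Gastpar~\cite{EG} kept the Gaussian noise and allowed a general source, calling this the {\it AWGN CEO problem}. They placed the sum rate between a bound involving the entropy power of the source and a bound of the same shape involving its power. For smooth sources, the gap between the two stays bounded as $M$ grows.

The gap is, however, linear in the noise variance $\sigma^2$. When the observations are very noisy, which is when many agents are needed, the bounds do not determine even the leading term of the rate. We ask what this term is and how many agents it takes to reach it. For a Gaussian source, any $M\gg\sigma^2$ suffices. For other sources, the rate can level off once $M\gg\sigma^2$ and then fall again when $M$ becomes exponential in $\sigma^2$. Our contributions are as follows.
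\begin{itemize}
\item We find the limit of the normalized sum rate as $\sigma\to\infty$ with $M/\sigma^2\to\infty$, for any source and any distortion measure that is regular in the sense of Section~\ref{sec-regular}. The limit is an optimization over Gaussian-plus-Poisson channels, and it depends on $M$ only through $b^2=\lim 2\sigma^{-2}\log M$. (Theorem~\ref{thm-main}.)
\item Under mean-squared error, we give three classes of sources for which exponentially many agents strictly lower the limit. For exponential, Rayleigh and Gumbel sources, among others, this happens for every $b>0$ and at every distortion between zero and the source variance. (Theorem~\ref{thm-strict} and Corollary~\ref{cor-agents}.)
\item We show that the gain is not bounded by any universal factor. For a sparse binary source, we compute it in closed form in the limit of vanishing sparsity. (Theorem~\ref{thm-size}.)
\end{itemize}

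The closest earlier results are those of~\cite{EG} and the rate-loss bounds of Atalik, K\"ose and Gastpar~\cite{AKG1,AKG2}; see also the survey~\cite{GS}. These leave the coefficient of $\sigma^2$ open for non-Gaussian sources. The decay of the distortion at large rates, for a fixed observation channel, is a different question and is treated in~\cite{BZV,VV,SV}.

Several ingredients come from elsewhere. Our converse starts by conditioning on all source letters but one, as Wagner and Anantharam do~\cite{WA}, and it uses Talagrand's transport inequality~\cite{Talagrand}. Barnes and \"Ozg\"ur~\cite{BO} bound Fisher information by mutual information. Fisher information alone does not determine the distortion, so we must identify the entire limiting channel. That many weak independent observations have infinitely divisible limits is a theme of Le Cam's theory~\cite{LeCam}, and the channels we obtain are the L\'evy channels of Jiao, Venkat and Weissman~\cite{JVW}. High thresholds are known to be efficient in low-rate quantization~\cite{MN}, in low-power communication~\cite{KL} and in distributed correlation estimation~\cite{HS}. Our coding scheme uses the same effect.

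\subsection*{Notation}

Logarithms are natural and rates are in nats. We write $\sigma_X^2$, $N(X)$ and $J(X)$ for the variance, entropy power and Fisher information of $X$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The unit mass at $\lambda$ is $\delta_\lambda$, and $\KL$ is relative entropy. For laws on a finite set, $\Hel^2(p,q)=\sum_u(\sqrt{p(u)}-\sqrt{q(u)})^2$. This quantity is subadditive over product laws, and $\Hel$ is an upper bound on the total variation distance.

\section{CEO Problem Statement}

\subsection{The AWGN CEO Problem}

The source letters $X_1,X_2,\ldots$ are independent copies of a real random variable $X$, which need not have a density. Agent $i\in\{1,\ldots,M\}$ observes
\begin{equation}
Y_{i,t}=X_t+\sigma Z_{i,t},\qquad t=1,\ldots,n,
\end{equation}
where the $Z_{i,t}$ are standard Gaussian, independent of each other and of the source. The agent maps $Y_i^n$ to one of at most $e^{nR_i}$ messages. From all the messages, the decoder forms $\hat X^n\in\hat{\mathcal X}^n$. Given a measurable distortion measure $d:\R\times\hat{\mathcal X}\to[0,\infty)$, the rates are achievable at distortion $D$ if some sequence of codes satisfies
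\begin{equation}
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\,d(X_t,\hat X_t)\le D.
\end{equation}
Let $R_{M,\sigma}(D)$ be the infimum of $\sum_iR_i$ over achievable rates. It is nonincreasing in $M$, and we put $R_{\infty,\sigma}(D)=\inf_MR_{M,\sigma}(D)$.

\subsection{Regular Distortion Measures}\label{sec-regular}

We call $d$ {\it regular} for $X$ if, for every $\epsilon>0$, there are a finite set $\cF\subseteq\hat{\mathcal X}$, a measurable map $\pi:\hat{\mathcal X}\to\cF$ and a function $e\ge0$ such that
\begin{equation}\label{eq-regular}
d(x,\pi(\hat x))\le d(x,\hat x)+e(x)\ \text{ for all }x,\hat x,\qquad \E\,e(X)\le\epsilon,\qquad \E\,\bar d(X)<\infty,
\end{equation}
where $\bar d(x)=\max_{a\in\cF}d(x,a)$. For $p>0$, the measure $|x-\hat x|^p$ is regular whenever $\E|X|^p<\infty$: clip $\hat x$ to a large interval $[-B,B]$, round it to a fine grid, and take $e(x)=\epsilon/2+|2x|^p\one\{|x|>B\}$. Every bounded distortion measure with a finite reproduction alphabet is also regular.

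For a channel $W$ with input $X$, let $\sD(W)$ be the infimum of the expected distortion over all estimators based on the output. Let $\sD_\cF(W)$ be the infimum over $\cF$-valued estimators. By~\eqref{eq-regular},
\begin{equation}\label{eq-DF}
\sD(W)\le\sD_\cF(W)\le\sD(W)+\epsilon\quad\text{for every }W.
\end{equation}
We write $D_{\min}$ for the value of $\sD$ on the noiseless channel. Under mean-squared error, $D_{\min}=0$.

\section{The Power and Entropy-Power Bounds}

Consider mean-squared error, a source with a sufficiently smooth density, and $0<D<\sigma_X^2$. Letting $M\to\infty$ in~\cite[Corollary~2]{EG} and using de Bruijn's identity, as in~\cite{AKG2}, gives
\begin{equation}\label{eq-EG}
\frac12\log\frac{N(X)}D+\frac{\sigma^2}2\Big(\frac1D-J(X)\Big)\le R_{\infty,\sigma}(D)\le\frac12\log\frac{\sigma_X^2}D+\frac{\sigma^2}2\Big(\frac1D-\frac1{\sigma_X^2}\Big).
\end{equation}
The coefficients of $\sigma^2$ agree only if $X$ is Gaussian.

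The upper bound comes from Berger--Tung coding with Gaussian test channels and a linear decoder. It improves if one uses the conditional mean and time-sharing. Let $\mmse(s)$ be the minimum mean-squared error of $X$ given $\sqrt sX+G$, with $G$ an independent standard Gaussian, and put
\begin{equation}\label{eq-S0}
S_0(D)=\inf\Big\{\sum_jp_js_j:\ \sum_jp_j\mmse(s_j)\le D\Big\}.
\end{equation}
Here and below, $(p_j)$ ranges over finite probability vectors.

Test channels $U_i=Y_i+\sigma_iG_i$ give the decoder the signal-to-noise ratio $s=\sum_i(\sigma^2+\sigma_i^2)^{-1}$. Their Berger--Tung sum rate is
\[
I(X;\sqrt sX+G)+\sum_i\tfrac12\log(1+\sigma^2/\sigma_i^2)\ \ge\ \sigma^2s/2.
\]
For equal $\sigma_i$ and fixed $s$, the two sides differ by $o(\sigma^2)$ when $\sigma\to\infty$ and $M/\sigma^2\to\infty$. For any source of finite variance, the best sum rate of Gaussian test channels in this regime is therefore $\frac{\sigma^2}2S_0(D)+o(\sigma^2)$, however fast $M$ grows.

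\section{Main Results}\label{sec-main}

\subsection{L\'evy Channels}

For $0\le b\le\infty$, let $\cK_b$ be the set of finite nonnegative measures on $\R$ with compact support in $\{\lambda:|\lambda|\le b\}$. For $K\in\cK_b$, define
\begin{equation}\label{eq-psi}
\psi_K(x)=\int\frac{e^{\lambda x}-1-\lambda x}{\lambda^2}\,K(d\lambda),
\end{equation}
where the integrand is $x^2/2$ at $\lambda=0$. By the L\'evy--Khintchine formula, $\psi_K$ is the cumulant generating function of an infinitely divisible law $\nu_K$. The associated {\it L\'evy channel}~\cite{JVW}, with the source as its natural parameter, is
\begin{equation}
W_K(dt\,|\,x)=e^{xt-\psi_K(x)}\,\nu_K(dt).
\end{equation}
Its Fisher information at $x$ is $\psi_K''(x)=\int e^{\lambda x}K(d\lambda)$. We call the average
\begin{equation}
\sC(K)=\int\E[e^{\lambda X}]\,K(d\lambda)\in[0,\infty]
\end{equation}
the {\it cost} of $K$, and we write $\sD(K)$ for $\sD(W_K)$.

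For example, if $K=s\delta_0+\sum_ja_j\lambda_j^2\delta_{\lambda_j}$ with $\lambda_j\ne0$, the output is
\begin{equation}\label{eq-atomic}
T=sX+\sqrt s\,G+\sum_j\lambda_j(\Pi_j-a_j),\qquad \Pi_j\sim\text{Poisson}(a_je^{\lambda_jX}),
\end{equation}
where $G$ and the $\Pi_j$ are independent given $X$. Observing $sX+\sqrt sG$ and the counts separately is equivalent, because $T$ is a sufficient statistic.

Finally, let
\begin{equation}\label{eq-Sb}
S_b(D)=\inf\Big\{\sum_jp_j\sC(K_j):\ K_j\in\cK_b,\ \sum_jp_j\sD(K_j)\le D\Big\}.
\end{equation}
This is nonincreasing in $b$. For $b=0$ and mean-squared error it agrees with~\eqref{eq-S0}.

\subsection{The Sum Rate under Strong Noise}

\begin{thm}\label{thm-main}
Let $X$ be a real random variable, let $d$ be regular for $X$, and let $D>D_{\min}$. Along any sequence of pairs $(M,\sigma)$ with
\begin{equation}\label{eq-regime}
\sigma\to\infty,\qquad\frac M{\sigma^2}\to\infty,\qquad\frac{\sqrt{2\log M}}\sigma\to b\in[0,\infty],
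\end{equation}
the sum-rate-distortion function of the AWGN CEO problem satisfies
\begin{equation}
\frac2{\sigma^2}R_{M,\sigma}(D)\longrightarrow S_b(D).
\end{equation}
The limit is attained by time-sharing among codes in which each active agent compares each observation with one threshold and the resulting bits are Slepian--Wolf coded.
\end{thm}

The proof is given in Appendix~\ref{app-main}.

\begin{remark}
The formula can be read as follows. An agent with threshold near $\lambda\sigma^2$, where $\lambda>0$, fires with probability about $e^{-\lambda^2\sigma^2/2}e^{\lambda X}$. A group of about $e^{\lambda^2\sigma^2/2}$ such agents therefore produces one of the Poisson counts in~\eqref{eq-atomic}, and there are enough agents for this if $\lambda<b$. Each firing costs about $\lambda^2\sigma^2/2$ nats and carries Fisher information $\lambda^2$. Gaussian test channels pay the same price per unit of Fisher information, but they buy the same amount at every value of $X$. High thresholds allow the amount to vary with $X$, although no single agent knows anything appreciable about $X$. The converse shows that, to first order, no code can do more than this.
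\end{remark}

\begin{remark}
Under mean-squared error, for the sources and distortions covered by~\eqref{eq-EG},
\[
\frac1D-J(X)\le S_\infty(D)\le S_b(D)\le S_0(D)\le\frac1D-\frac1{\sigma_X^2}.
\]
Hence $S_b$ does not depend on $b$ for a Gaussian source. The same is true if $\E e^{\lambda X}=\infty$ for all $\lambda\ne0$, since only multiples of $\delta_0$ then have finite cost.
\end{remark}

\subsection{Rate Loss and the Number of Agents}

Let $R^R_{M,\sigma}(D)$ be the rate needed when the agents may pool their observations.

\begin{cor}\label{cor-agents}
Let $d$ be regular for $X$ and let $D>D_{\min}$.
\begin{enumerate}
\item[(a)] Under~\eqref{eq-regime}, the rate loss is $R_{M,\sigma}(D)-R^R_{M,\sigma}(D)=\frac{\sigma^2}2S_b(D)+o(\sigma^2)$.
\item[(b)] As $\sigma\to\infty$, $R_{\infty,\sigma}(D)=\frac{\sigma^2}2S_\infty(D)+o(\sigma^2)$.
\item[(c)] If $S_\infty(D)<S_0(D)$, there are $c,\eta>0$ such that, for all large $\sigma$ and all $M\le e^{c\sigma^2}$,
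\[
R_{M,\sigma}(D)\ge(1+\eta)R_{\infty,\sigma}(D).
\]
\end{enumerate}
\end{cor}

The proof is given in Appendix~\ref{app-cor}.

\section{When Exponentially Many Agents Help}\label{sec-help}

In this section the distortion is mean-squared error and $0<\sigma_X^2<\infty$. An inequality $S_b(D)<S_0(D)$ then has two consequences under strong noise. Gaussian test channels lose a constant factor in sum rate, and so does every code with a subexponential number of agents.

\subsection{Strict Improvement}

\begin{thm}\label{thm-strict}
Let $0<b\le\infty$.
\begin{enumerate}
\item[(a)] Suppose $X$ is not Gaussian and has density $e^{-V}$ on an interval $(x_-,\infty)$, where $x_-\ge-\infty$ and $V$ is differentiable with $V'$ concave. Then $S_b(D)<S_0(D)$ for every $0<D<\sigma_X^2$.
\item[(b)] Suppose $X$ has density $e^{-V}$ on $\R$ with $V''$ bounded and continuous. Suppose also that, for some real $|\lambda|\le b$, we have $\E e^{\lambda X}<\infty$ and $\Cov(e^{\lambda X},V''(X))<0$. Then $S_b(D)<S_0(D)$ for all sufficiently small $D>0$.
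\item[(c)] Suppose $X$ is bounded and its third central moment is not zero. Then there are arbitrarily small $D>0$ with $S_b(D)<S_0(D)$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app-strict}. Part (a) covers the exponential, half-normal, Rayleigh and Gumbel laws, and gamma laws of shape at least one. The covariance condition in (b) holds for every $b>0$ if $X$ has exponential moments near zero and $\Cov(X,V''(X))\ne0$. Part (c) covers every binary source with unequal probabilities.

\subsection{The Size of the Improvement}

\begin{thm}\label{thm-size}
\begin{enumerate}
\item[(a)] For the Laplace density $\frac12e^{-|x|}$, which has variance $2$, and for $b\ge1$,
\[
\lim_{D\uparrow2}\frac{S_b(D)}{S_0(D)}=0.
\]
\item[(b)] Let $\Pr\{X=1\}=\epsilon=1-\Pr\{X=0\}$. For fixed $0<\delta<1$ and $0\le b<\infty$,
\begin{equation}
\lim_{\epsilon\to0}\frac{S_b(\delta\epsilon)}{\log(1/\epsilon)}=\frac{1-\delta}{\gamma(b)},\qquad\text{where }\ \gamma(b)=\frac{(b-1)e^b+1}{b^2},\quad\gamma(0)=\frac12.
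\end{equation}
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app-size}. In (b), Gaussian test channels lose the factor $2\gamma(b)$ in the limit. This factor is $2$ at $b=1$ and grows like $2e^b/b$. We do not have a closed form for $S_b$ in general, nor a description of all sources for which $S_b=S_0$.

\appendices

\section{Proofs for Section~\ref{sec-main}}\label{app-main}

\subsection{Preliminaries}

\begin{lemma}\label{lem-usc}
Let $W_k$ and $W$ be channels with real outputs such that $W_k(\cdot|x)\to W(\cdot|x)$ weakly for every $x$. Then $\limsup_k\sD_\cF(W_k)\le\sD_\cF(W)$ for every $\cF$ as in~\eqref{eq-regular}, and $\limsup_k\sD(W_k)\le\sD(W)$.
\end{lemma}

\begin{proof}
View an $\cF$-valued estimator as a map from $\R$ to the probability simplex on $\cF$. The measure $\omega(dt)=\E[\bar d(X)W(dt|X)]$ is finite, so this map can be approximated in $L^1(\omega)$ by continuous maps to the simplex. The approximation changes the distortion under $W$ by arbitrarily little. For a continuous randomized estimator, the distortion under $W_k$ tends to that under $W$ by dominated convergence. Randomization does not lower $\sD_\cF$, which proves the first claim. The second follows from~\eqref{eq-DF}.
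\end{proof}

Applied to $X+G/\sqrt s$ as $s\to\infty$, the lemma shows that $S_b$ is finite on $(D_{\min},\infty)$. By definition $S_b$ is convex and nonincreasing. It is therefore continuous at each $D>D_{\min}$ and has a supporting line there, of slope $-\mu\le0$ say. Since $\sC(K)\ge S_b(\sD(K))$,
\begin{equation}\label{eq-support}
\sC(K)+\mu\sD(K)\ge S_b(D)+\mu D\qquad\text{for all }K\in\cK_b.
\end{equation}

A {\it test channel} is a kernel $q(u|y)$ from $\R$ to a finite set. Applying it to $Y=X+\sigma Z$, we define
\[
c(x)=\frac2{\sigma^2}I(Y;U|X=x).
\]
For a family $\mathbf q=(q_1,\ldots,q_M)$ used independently by the agents, let $C_{\mathbf q}(x)=\sum_ic_i(x)$. Let $W_{\mathbf q}$ be the channel from $X$ to $\mathbf U=(U_1,\ldots,U_M)$. The next lemma is a weak form of the outer bound in~\cite{WA}.

\begin{lemma}\label{lem-single}
For every $\mu\ge0$,
\[
\frac2{\sigma^2}R_{M,\sigma}(D)+\mu D\ge\inf_{\mathbf q}\big\{\E\,C_{\mathbf q}(X)+\mu\sD(W_{\mathbf q})\big\}.
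\]
\end{lemma}

\begin{proof}
Let $U_i$ be the message of agent $i$ in a code of length $n$. The $Y_{i,t}$ are independent given $X^n$, so
\[
nR_i\ge I(Y_i^n;U_i|X^n)\ge\sum_{t=1}^nI(Y_{i,t};U_i|X^n).
\]
Fix $t$ and the values of all source letters other than $X_t$. The observations at the other times now act as private randomness, independent across agents and independent of everything at time $t$. Thus the $U_i$ are obtained from the $Y_{i,t}$ through a family $\mathbf q$ of test channels. The conditional expected distortion of letter $t$ is at least $\sD(W_{\mathbf q})$. Average over $t$ and the fixed letters, and let $n\to\infty$.
\end{proof}

\subsection{One Agent Is Close to an Exponential Family}

Fix a test channel and a reference point $x_0$. Let $P_\theta$ be the law of $(Y,U)$ given $X=x_0+\theta$, with expectation $\E_\theta$, and put $Z=(Y-x_0)/\sigma$. These laws are mutually absolutely continuous. We discard outputs $u$ of probability zero.

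Let $F_u$ be the distribution function of $Z$ given $U=u$ under $P_0$. It is continuous. Define
\begin{equation}
G=\Phi^{-1}(F_U(Z)),\qquad\Delta=\frac{Z-G}\sigma,\qquad v(\theta)=\E_\theta\Delta^2.
\end{equation}
Under $P_0$, the variable $G$ is standard Gaussian and independent of $U$. Moreover $Z=\tau_U(G)$ almost surely, where $\tau_u=F_u^{-1}\circ\Phi$ is nondecreasing. So $\Delta$ measures how far the message displaces the noise. The likelihood ratio factors as
\begin{equation}\label{eq-factor}
\frac{dP_\theta}{dP_0}=e^{\theta Z/\sigma-\theta^2/(2\sigma^2)}=e^{\theta\Delta}w_\theta,\qquad w_\theta=e^{\theta G/\sigma-\theta^2/(2\sigma^2)}.
\end{equation}
Since $Z$ and $G$ are both standard Gaussian under $P_0$, we have $\E_0\Delta=0$ and $v(0)\le4/\sigma^2$. The Cauchy--Schwarz inequality gives $v(\theta)<\infty$.

Define $Q_\theta$ by $dQ_\theta=w_\theta\,dP_0$. The law of $(U,G)$ under $Q_\theta$ is that of $(U,G+\theta/\sigma)$ under $P_0$. Because $\tau_u$ is nondecreasing, replacing $G$ by $G+\theta/\sigma$ lowers $\theta\Delta=\theta(\tau_U(G)-G)/\sigma$ by at most $\theta^2/\sigma^2$. Hence, for $a>0$ with $a\ge2\theta^2/\sigma^2$,
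\begin{equation}\label{eq-tail}
Q_\theta(\theta\Delta<-a)\le P_0(\theta\Delta<-a/2)\le4\theta^2v(0)/a^2.
\end{equation}

Although $\Delta$ was built at $x_0$, its second moment at another source value is controlled, up to a small correction, by the rate spent at that value.

\begin{lemma}\label{lem-transport}
If $\rho=\sqrt2|\theta|/\sigma<1$, then
\[
v(\theta)\le\frac{1+2\rho}{(1-\rho)^2}\big(c(x_0+\theta)+2\rho\,c(x_0)\big).
\]
In particular, $v(0)\le c(x_0)$.
\end{lemma}

\begin{proof}
Put $\ell=\theta\Delta$, so that $\KL(P_\theta\|Q_\theta)=\E_{Q_\theta}[\ell e^\ell-e^\ell+1]$. The integrand is at most $\ell^2e^\ell$ for $\ell\ge-1$ and at most $1$ for $\ell<-1$. By~\eqref{eq-tail} with $a=1$,
\begin{equation}\label{eq-KL}
\KL(P_\theta\|Q_\theta)\le\theta^2\big(v(\theta)+4v(0)\big).
\end{equation}
Let $\mathcal N$ be the Gaussian law with mean $\theta/\sigma$ and variance one, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Talagrand's inequality~\cite{Talagrand} states that $\mathcal W_2^2(\nu,\mathcal N)\le2\KL(\nu\|\mathcal N)$ for every law $\nu$ on $\R$.

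Let $\nu_u^Z$ and $\nu_u^G$ be the laws of $Z$ and $G$ given $U=u$ under $P_\theta$. A monotone coupling on the line is optimal, so
\[
\sqrt{\E_\theta[(Z-G)^2|U=u]}=\mathcal W_2(\nu_u^Z,\nu_u^G)\le\sqrt{2\KL(\nu_u^Z\|\mathcal N)}+\sqrt{2\KL(\nu_u^G\|\mathcal N)}.
\]
Under $P_\theta$, the first divergence averages to $\sigma^2c(x_0+\theta)/2$. By the chain rule, the second averages to at most $\KL(P_\theta\|Q_\theta)$. Minkowski's inequality and~\eqref{eq-KL} give
\[
\sqrt{v(\theta)}\le\sqrt{c(x_0+\theta)}+\rho\big(\sqrt{v(\theta)}+2\sqrt{v(0)}\big).
\]
Taking $\theta=0$ shows that $v(0)\le c(x_0)$. Therefore $(1-\rho)\sqrt{v(\theta)}\le\sqrt{c(x_0+\theta)}+2\rho\sqrt{c(x_0)}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Next we remove the factor $w_\theta$ from~\eqref{eq-factor}. For $A\ge1$, put
\begin{equation}
\chi=\one\{|G|\le\sqrt\sigma\},\qquad\xi=\Delta\,\chi\,\one\{|\Delta|\le A\},\qquad d\tilde P_\theta=\frac{e^{\theta\xi}}{\E_0e^{\theta\xi}}\,dP_0.
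\end{equation}
Let $\eta_\sigma(\theta)=\E_0(w_\theta-\chi)^2$. This number does not depend on the test channel. It is at most $2(e^{\theta^2/\sigma^2}-1)+4\bar\Phi(\sqrt\sigma)$, so it tends to zero as $\sigma\to\infty$, uniformly for bounded $\theta$.

\begin{lemma}\label{lem-hel}
Let $\sigma\ge2$ and $\sqrt2|\theta|<\sigma$. Then
\begin{equation}\label{eq-cost}
\E_0[\xi^2e^{\theta\xi}]\le e^{|\theta|/\sqrt\sigma+\theta^2/(2\sigma^2)}v(\theta),
\end{equation}
and the laws of $U$ under $P_\theta$ and $\tilde P_\theta$ satisfy
\begin{equation}\label{eq-hel}
\Hel^2(P_\theta^U,\tilde P_\theta^U)\le16\theta^2e^{3A|\theta|}\eta_\sigma(\theta)v(0)+\frac8{A^2}\big(v(\theta)+4v(0)\big).
\end{equation}
\end{lemma}

\begin{proof}
Where $\xi\ne0$, we have $\xi=\Delta$ and $w_\theta\ge e^{-|\theta|/\sqrt\sigma-\theta^2/(2\sigma^2)}$. With~\eqref{eq-factor}, this proves~\eqref{eq-cost}.

For~\eqref{eq-hel}, we may assume $\theta\ne0$. Put $L=\E_0[e^{\theta\Delta}w_\theta|U]$ and $\tilde L=\E_0[e^{\theta\xi}|U]$. Independence of $G$ and $U$ gives $\E_0[w_\theta|U]=1$. Hence $L-\tilde L=\alpha+\beta$, where
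\begin{align*}
\alpha&=\E_0\big[(e^{\theta\Delta}-1)\one\{|\Delta|\le A\}(w_\theta-\chi)\,\big|\,U\big],\\
\beta&=\E_0\big[(e^{\theta\Delta}-1)\one\{|\Delta|>A\}w_\theta\,\big|\,U\big].
\end{align*}
The conditional Cauchy--Schwarz inequality and the same independence give
\[
\E_0\alpha^2\le\theta^2e^{2A|\theta|}\eta_\sigma(\theta)v(0).
\]
Splitting by the sign of $\theta\Delta$ and using~\eqref{eq-tail} with $a=A|\theta|$ gives
\[
\E_0|\beta|\le P_\theta(|\Delta|>A)+Q_\theta(\theta\Delta<-A|\theta|)\le\big(v(\theta)+4v(0)\big)/A^2.
\]
Now $(\sqrt L-\sqrt{\tilde L})^2$ is at most both $(L-\tilde L)^2/\tilde L$ and $|L-\tilde L|$, and $\tilde L\ge e^{-A|\theta|}$. Use the first bound when $|\alpha|\ge|\beta|$ and the second otherwise. This yields
\[
\big(\sqrt L-\sqrt{\tilde L}\big)^2\le4e^{A|\theta|}\alpha^2+2|\beta|.
\]
Finally, $\sqrt L$ is a unit vector in $L^2(P_0)$. Rescaling $\sqrt{\tilde L}$ to unit length therefore at most doubles its distance from $\sqrt L$, which gives~\eqref{eq-hel}.
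\end{proof}

\subsection{Converse Part of Theorem~\ref{thm-main}}

\begin{lemma}\label{lem-limit}
Let $(M_k,\sigma_k)$ satisfy~\eqref{eq-regime}. Let $\mathbf q_k$ be families of test channels with $\E\,C_{\mathbf q_k}(X)\to C_*<\infty$ and $\sD(W_{\mathbf q_k})\to D_*$. For each $\epsilon>0$ there is a $K\in\cK_b$ with $\sC(K)\le C_*$ and $\sD(K)\le D_*+3\epsilon$.
\end{lemma}

\begin{proof}
Write $C_k=C_{\mathbf q_k}$ and $\Gamma=2C_*+1$. Take $\cF$ as in~\eqref{eq-regular}. Choose $B$ with $\E[\bar d(X)\one\{\bar d(X)>B\}]\le\epsilon$, and then $A\ge1$ with $B\sqrt{40\Gamma}/A\le\epsilon$.

Fix a compact interval that contains $X$ with probability at least $1/2$. For large $k$ it contains a point $x_k$ with $C_k(x_k)\le\Gamma$. Passing to a subsequence, assume $x_k\to x_*$. Apply the preceding construction to each agent with reference point $x_k$, obtaining $\xi_i$ and $v_i$, whose dependence on $k$ we suppress. By Lemma~\ref{lem-transport},
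\begin{equation}\label{eq-sumv}
\sum_iv_i(0)\le\Gamma,\qquad\sum_iv_i(x-x_k)\le(1+o(1))\,C_k(x)+o(1),
\end{equation}
uniformly for $x$ in compact sets.

{\it Step 1: The measure.} Define measures on $[-A,A]$ by
\[
K_k(E)=\sum_i\E_0[\xi_i^2\one\{\xi_i\in E\}].
\]
Their masses are at most $\Gamma$, so along a further subsequence they converge weakly to some $K'$. Put $K(d\lambda)=e^{-\lambda x_*}K'(d\lambda)$.

Suppose $b<\infty$ and let $\delta>0$. For large $k$, the event $|\xi_i|>b+2\delta$ implies $|Z_i|>(b+2\delta)\sigma_k-\sqrt{\sigma_k}\ge(b+\delta)\sigma_k$. Hence
\[
K_k(\{|\lambda|>b+2\delta\})\le2A^2M_ke^{-(b+\delta)^2\sigma_k^2/2}\to0.
\]
Thus $K\in\cK_b$. For $b=\infty$ this is automatic.

{\it Step 2: Its cost.} By~\eqref{eq-cost} and~\eqref{eq-sumv}, for each $x$,
\[
\int e^{\lambda x}K(d\lambda)=\lim_k\int e^{\lambda(x-x_k)}K_k(d\lambda)\le\liminf_kC_k(x).
\]
Fatou's lemma gives $\sC(K)\le C_*$.

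{\it Step 3: Replacing the channel.} Let $\tilde W_k$ be the channel from $X$ to $\mathbf U$ in which, given $X=x$, the agents are independent and agent $i$ has its law $\tilde P_{x-x_k}$. Let $t_k(x)$ be the total variation distance between $\tilde W_k(\cdot|x)$ and $W_{\mathbf q_k}(\cdot|x)$. Summing~\eqref{eq-hel} over the agents and using~\eqref{eq-sumv},
\[
t_k(x)^2\le o(1)+8A^{-2}\big((1+o(1))C_k(x)+4\Gamma\big)
\]
uniformly on compact sets. As $t_k\le1$, it follows that $\limsup_k\E\,t_k(X)\le\sqrt{40\Gamma}/A$. The distortions of an $\cF$-valued estimator under the two channels differ by at most $\E[\bar d(X)t_k(X)]\le B\,\E\,t_k(X)+\epsilon$. With~\eqref{eq-DF}, this gives
\begin{equation}\label{eq-surrogate}
\limsup_k\sD_\cF(\tilde W_k)\le D_*+3\epsilon.
\end{equation}

{\it Step 4: The sufficient statistic.} Under the product of the reference laws, let $T_k=\sum_i(\xi_i-\E_0\xi_i)$, and let $\psi_k$ be its cumulant generating function. Fix $\theta$ and put $z_i=\E_0e^{\theta\xi_i}-1$. Since $\E_0\Delta_i=0$,
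\[
|\E_0\xi_i|\le v_i(0)/A+\sqrt{2\bar\Phi(\sqrt{\sigma_k})\,v_i(0)}.
\]
Also $z_i=\theta\,\E_0\xi_i+O(v_i(0))$, with a constant depending only on $A$ and $\theta$. Using $v_i(0)\le4/\sigma_k^2$ and~\eqref{eq-sumv}, we get $\sum_iz_i^2\to0$. Consequently
\[
\psi_k(\theta)=\sum_i\big(\log(1+z_i)-\theta\,\E_0\xi_i\big)=\psi_{K_k}(\theta)+o(1)\to\psi_{K'}(\theta).
\]
The convergence is locally uniform because the functions are convex. It also implies that $T_k$ converges in law to $\nu_{K'}$.

{\it Step 5: The distortion.} Under the modified laws, the joint density of all the pairs $(Y_i,U_i)$ given $X=x$, relative to the reference law, is $\exp((x-x_k)T_k-\psi_k(x-x_k))$. Revealing all these pairs to the decoder can only help, so
\[
\sD_\cF(\tilde W_k)\ge\E_0f_k(T_k),\qquad f_k(t)=\min_{a\in\cF}\E\big[d(X,a)\,e^{(X-x_k)t-\psi_k(X-x_k)}\big].
\]
Define $f$ in the same way with $x_*$ and $\psi_{K'}$. Since $\cF$ is finite, Fatou's lemma gives $\liminf_kf_k(y_k)\ge f(y)$ whenever $y_k\to y$. Skorokhod's representation and Fatou's lemma then give
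\[
\liminf_k\sD_\cF(\tilde W_k)\ge\int f\,d\nu_{K'}.
\]
The right side is $\sD_\cF$ of the channel $x\mapsto W_{K'}(\cdot|x-x_*)$. The functions $\psi_K(x)$ and $\psi_{K'}(x-x_*)$ have the same second derivative, so this channel is $W_K$ with its output shifted by a constant. The right side is thus at least $\sD(K)$, and~\eqref{eq-surrogate} completes the proof.
\end{proof}

To prove the converse, take $\mu$ from~\eqref{eq-support} and any subsequence along which $2\sigma^{-2}R_{M,\sigma}(D)$ has a finite limit $r$. Choose families $\mathbf q_k$ within $1/k$ of the infimum in Lemma~\ref{lem-single}. Their average costs are bounded, and their distortions are at most $\E\,\bar d(X)$. Along a further subsequence both converge, with $C_*+\mu D_*\le r+\mu D$. Lemma~\ref{lem-limit} and~\eqref{eq-support} now give
\[
S_b(D)+\mu D\le C_*+\mu(D_*+3\epsilon)\le r+\mu D+3\mu\epsilon.
\]
Letting $\epsilon\to0$ shows that $r\ge S_b(D)$. \hfill$\square$

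\subsection{Achievability Part of Theorem~\ref{thm-main}}

Suppose each agent applies a one-bit quantizer, letter by letter. By the Slepian--Wolf theorem~\cite[Sec.~15.4]{CT}, the decoder can recover all the bits with vanishing block error probability at any sum rate above $H(\mathbf U)$. It then applies an $\cF$-valued estimator to each letter. Decoding errors contribute vanishing distortion because $\bar d(X)$ is integrable.

By time-sharing and the continuity of $S_b$, it is therefore enough to show the following. Given $K\in\cK_b$ of finite cost and $\epsilon>0$, there are threshold quantizers $\mathbf q$ with
\begin{equation}\label{eq-goal}
\limsup\frac2{\sigma^2}H(\mathbf U)\le\sC(K)+\epsilon,\qquad\limsup\sD(W_{\mathbf q})\le\sD(K)+\epsilon.
\end{equation}

Move each $\lambda$ to $(1-1/l)\lambda$ and round toward zero to a multiple of $1/l$. Let $K^{(l)}$ be the image of $K$. As $l\to\infty$, we have $\sC(K^{(l)})\to\sC(K)$, with dominating function $1+e^{\lambda x}$. Also $\psi_{K^{(l)}}\to\psi_K$ pointwise, so the channels converge weakly for each input and Lemma~\ref{lem-usc} applies. We may thus assume that $K=s\delta_0+\sum_ja_j\lambda_j^2\delta_{\lambda_j}$ is a finite sum with $0<|\lambda_j|<b$ and $\E e^{\lambda_jX}<\infty$. We assign one group of agents to each nonzero term. Below, $h_2$ is the binary entropy function.

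\subsubsection*{A Poisson group}
Consider a term $a\lambda^2\delta_\lambda$ with $\lambda>0$. The case $\lambda<0$ is its mirror image. The Gaussian hazard rate $\zeta=\varphi/\bar\Phi$ satisfies $0<\zeta'<1$ and $\zeta(t)\sim t$ as $t\to\infty$. Choose $\tau$ with $\zeta(\tau)=\lambda\sigma$, and let each agent in the group use $U=\one\{Y>\sigma\tau\}$.

The firing probability $p(x)=\bar\Phi(\tau-x/\sigma)$ has $(\log p)'(0)=\lambda$ and $-\sigma^{-2}<(\log p)''<0$. Writing $p_0=p(0)$, we obtain
\begin{equation}\label{eq-p}
e^{\lambda x-x^2/(2\sigma^2)}\le\frac{p(x)}{p_0}\le e^{\lambda x},\qquad\log\frac1{p_0}\sim\frac{\lambda^2\sigma^2}2.
\end{equation}
Use $\lceil a/p_0\rceil$ agents. This is $o(M)$ because $\lambda<b$. Given $X=x$, the number that fire converges in law to $\text{Poisson}(ae^{\lambda x})$.

From $h_2(p)\le p\log(e/p)$ and $y\log(e/y)\le1$, with $y=p(x)/p_0$, we get $h_2(p(x))\le p_0\big(e^{\lambda x}\log(1/p_0)+1\big)$. The group therefore contributes at most
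\[
\frac{\sigma^2}2\big(a\lambda^2\,\E e^{\lambda X}+o(1)\big)
\]
to $\sum_iH(U_i|X)$.

\subsubsection*{The Gaussian group}
Use the same quantizer with $\tau$ now a large constant, and put $p=\bar\Phi(\tau)$. Take $M_0=\lceil s\sigma^2p(1-p)/\varphi(\tau)^2\rceil=o(M)$ agents, of which $B_0$ fire. Given $X=x$, the central limit theorem shows that
\[
\frac{\varphi(\tau)}{\sigma p(1-p)}(B_0-M_0p)
\]
converges in law to a Gaussian with mean $sx$ and variance $s$. By bounded convergence, the group contributes
\[
\frac{\sigma^2}2\Big(s\,\frac{2p(1-p)h_2(p)}{\varphi(\tau)^2}+o(1)\Big)
\]
to $\sum_iH(U_i|X)$. As $\tau\to\infty$, we have $h_2(p)\sim p\tau^2/2$ and $\varphi(\tau)\sim p\tau$, so the fraction multiplying $s$ tends to one.

\subsubsection*{Combining the groups}
The remaining agents stay silent. A linear combination of the centered group counts converges in law to~\eqref{eq-atomic} for each $x$. Lemma~\ref{lem-usc} gives the distortion bound in~\eqref{eq-goal}.

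For the rate, write $H(\mathbf U)=I(X;\mathbf U)+\sum_iH(U_i|X)$. The group counts are sufficient for $X$, and a count $B$ has entropy at most $1+\log(1+\E B)$. The Poisson groups have bounded mean counts by~\eqref{eq-p}, and $B_0\le M_0=O(\sigma^2)$. Hence $I(X;\mathbf U)=O(\log\sigma)$. Taking $\tau$ large in the Gaussian group proves~\eqref{eq-goal}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor-agents}}\label{app-cor}

(a) The average of the observations is $X$ plus Gaussian noise of variance $\sigma^2/M\to0$. By Lemma~\ref{lem-usc}, an estimator with values in a fixed finite set $\cF$ eventually has distortion below $D$. So $R^R_{M,\sigma}(D)\le\log|\cF|$ eventually.

(b) For each $\sigma$, choose $M\ge e^{\sigma^3}$ with $R_{M,\sigma}(D)\le R_{\infty,\sigma}(D)+1$, and apply Theorem~\ref{thm-main} with $b=\infty$.

(c) Choose $\eta>0$ with $(1+\eta)S_\infty(D)<S_0(D)$. If no $c$ works, there are $\sigma_k\to\infty$ and $M_k\le e^{\sigma_k^2/k}$ with $R_{M_k,\sigma_k}(D)<(1+\eta)R_{\infty,\sigma_k}(D)$. This inequality persists when $M_k$ is replaced by $\max\{M_k,\lceil\sigma_k^3\rceil\}$. Theorem~\ref{thm-main} with $b=0$ and part (b) then contradict the choice of $\eta$. \hfill$\square$

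\section{Proof of Theorem~\ref{thm-strict}}\label{app-strict}

For $s>0$, let $T=sX+\sqrt sG$ and $m(t)=\E[X|T=t]$. The posterior given $T=t$ is the prior reweighted by $e^{tx-sx^2/2}$. Thus $m'(t)$ is its variance and $m''(t)$ is its third central moment. When $\E e^{\lambda X}<\infty$, define
\begin{equation}
g_s(\lambda)=\frac1{\E e^{\lambda X}}\,\E\bigg[e^{\lambda X}\Big(\int_0^1m'(T+u\lambda)\,du\Big)^2\bigg].
\end{equation}
By~\cite{GWSV}, $\mmse$ is continuous on $[0,\infty)$, and for $s>0$ it has the finite derivative
\begin{equation}\label{eq-mmse}
\mmse'(s)=-\E[m'(T)^2]=-g_s(0).
\end{equation}

For $0<D<\sigma_X^2$, the infimum in~\eqref{eq-S0} is attained. Indeed, mixtures of two values suffice, and along a minimizing sequence the smaller value stays bounded. If the larger one escapes to infinity, its weight tends to zero, and a limit point of the smaller one is optimal by itself. Call $s$ {\it active at $D$} if it has positive weight in some optimal mixture. Some active $s$ has $\mmse(s)\le D$. This $s$ is positive, and it tends to infinity as $D\to0$.

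\begin{lemma}\label{lem-perturb}
Let $0<D<\sigma_X^2$ and let $s>0$ be active at $D$. If $g_s(\lambda)>g_s(0)$ for some $|\lambda|\le b$ with $\E e^{\lambda X}<\infty$, then $S_b(D)<S_0(D)$.
\end{lemma}

\begin{proof}
For small $a>0$, put $s'=s-a\lambda^2\E e^{\lambda X}$ and $K=s'\delta_0+a\lambda^2\delta_\lambda$, so that $\sC(K)=s$. The decoder in effect sees $T'=s'X+\sqrt{s'}G$ and a count $\Pi\sim\text{Poisson}(ae^{\lambda X})$. The best estimator that is affine in $\Pi$ for each $T'$ gives
\[
\sD(K)\le\mmse(s')-\E\bigg[\frac{a\,\Cov(X,e^{\lambda X}|T')^2}{\E[e^{\lambda X}|T']+a\Var(e^{\lambda X}|T')}\bigg].
\]
The density of $T'$ and the posterior moments at each fixed output are finite and continuous in $s'>0$. Also,
\[
\Cov(X,e^{\lambda X}|T=t)=\E[e^{\lambda X}|T=t]\,\big(m(t+\lambda)-m(t)\big).
\]
Fatou's lemma and~\eqref{eq-mmse} therefore give
\[
\liminf_{a\to0}\frac{\mmse(s)-\sD(K)}a\ge\lambda^2\,\E e^{\lambda X}\,\big(g_s(\lambda)-g_s(0)\big)>0.
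\]
Replacing $s\delta_0$ by $K$ in an optimal mixture keeps the cost at $S_0(D)>0$ and brings the distortion strictly below $D$. Mixing in the zero measure with a small weight then lowers the cost.
\end{proof}

\subsubsection*{Part (a)}
If the concave function $V'$ decreased anywhere, it would tend to $-\infty$, and $e^{-V}$ would not be integrable. So $V'$ is nondecreasing, and integrability also forces it to be positive eventually. Hence $\E e^{\lambda X}<\infty$ for some $0<\lambda\le b$. Since $V$ is convex, we also have $m'\le1/s$~\cite{BL}.

We show that $m''>0$ by a standard sign-change argument, cf.~\cite{MacG}. The posterior density is $f=e^{-\Psi}$, with $\Psi'$ concave. Write $m$ for its mean and put $r(y)=f(m+y)-f(m-y)$ for $y>0$. For $y<m-x_-$, the sign of $r(y)$ is that of $\Psi(m-y)-\Psi(m+y)$. This function vanishes at zero and is convex, because $\Psi'(m-y)+\Psi'(m+y)$ is nonincreasing. For larger $y$, we have $r(y)>0$. So $r$ changes sign at most once, from negative to positive.

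If $r\equiv0$, then $x_-=-\infty$ and $\Psi'$ is both concave and odd about $m$. It is then affine, so $X$ is Gaussian, which we excluded. Since $\int_0^\infty yr(y)\,dy=0$, a sign change does occur, at some $y_0>0$. Therefore
\[
m''(t)=\int_0^\infty y(y^2-y_0^2)\,r(y)\,dy>0.
\]
Thus $m'$ is positive and strictly increasing. The function $t\mapsto\E[e^{\lambda X}|T=t]=\exp\int_t^{t+\lambda}m$ is increasing too. Increasing functions of $T$ are nonnegatively correlated, so for every $s>0$,
\[
g_s(\lambda)>\frac{\E[e^{\lambda X}m'(T)^2]}{\E e^{\lambda X}}\ge\E[m'(T)^2]=g_s(0).
\]
Lemma~\ref{lem-perturb} now applies at every $0<D<\sigma_X^2$.

\subsubsection*{Part (b)}
For a density $e^{-\Psi}$ on $\R$ with $\Psi''$ bounded above and away from zero, the Cram\'er--Rao and Brascamp--Lieb~\cite{BL} inequalities place the variance between $1/\E[\Psi'']$ and $\E[1/\Psi'']$. The posterior has $\Psi''=s+V''$. Hence, uniformly in $t$ as $s\to\infty$,
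\[
m'(t)=s^{-1}-s^{-2}\E[V''(X)|T=t]+O(s^{-3}).
\]
Fix the values of $X$, $G$ and $u$, and take $s$ large enough that $\Psi''\ge s/2$. The posterior at $t=T+u\lambda$ has its mode within $2|\sqrt sG+u\lambda-V'(X)|/s$ of $X$. Its second moment about the mode is at most $2/s$. It therefore converges weakly to $\delta_X$. Dominated convergence gives
\[
g_s(\lambda)-g_s(0)=-\frac2{s^3}\,\frac{\Cov(e^{\lambda X},V''(X))}{\E e^{\lambda X}}+o(s^{-3}).
\]
This is positive for all large $s$, so Lemma~\ref{lem-perturb} applies for all small $D$.

\subsubsection*{Part (c)}
Let $|X|\le B$. Differentiating in $\lambda$,
\begin{equation}\label{eq-gprime}
g_s'(0)=\E\big[m'(T)m''(T)+(m(T)-\E X)\,m'(T)^2\big].
\end{equation}
As $s\to0$, this tends to $\sigma_X^2\,\E(X-\E X)^3\ne0$.

It is also real analytic in $s>0$. To see this, put $z_j(t,s)=\E[X^je^{tX-sX^2/2}]$. Then~\eqref{eq-gprime} is the integral over $t\in\R$ of $(2\pi s)^{-1/2}e^{-t^2/(2s)}z_0$ times a polynomial in the ratios $z_j/z_0$, $j\le3$. For complex $s$ with $\operatorname{Re}s>0$ and $|\operatorname{Im}s|<2/B^2$, we have $\operatorname{Re}z_0(t,s)\ge\frac12z_0(t,\operatorname{Re}s)$. Hence $|z_j/z_0|\le2B^j$ and $|z_0|\le e^{B|t|}$, and the integral is holomorphic in this region.

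So $g_s'(0)\ne0$ for all but countably many $s>0$. For each such $s$, a small $\lambda$ of the appropriate sign has $g_s(\lambda)>g_s(0)$.

For large $\mu$, let $s_\mu$ minimize $s+\mu\mmse(s)$. Then $s_\mu$ is positive and is active at $D_\mu=\mmse(s_\mu)$, and $D_\mu\to0$ as $\mu\to\infty$. Since $\mmse'(s_\mu)=-1/\mu$, distinct $\mu$ give distinct $s_\mu$. Lemma~\ref{lem-perturb} thus applies at $D_\mu$ for all but countably many large $\mu$. \hfill$\square$

\section{Proof of Theorem~\ref{thm-size}}\label{app-size}

\subsubsection*{Part (a)}
By~\eqref{eq-mmse} and Jensen's inequality, $-\mmse'(s)\le\E X^4=24$. Hence $S_0(D)\ge(2-D)/24$.

For $0<\lambda<1$, we have $\E e^{\lambda X}=(1-\lambda^2)^{-1}$ and $\E[Xe^{\lambda X}]=2\lambda(1-\lambda^2)^{-2}$. The measure $K=a\lambda^2\delta_\lambda$ has cost $a\lambda^2/(1-\lambda^2)$. Estimating $X$ from the indicator of $\Pi\ge1$ gives, as $a\to0$,
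\[
2-\sD(K)\ge\frac{\big(\E[X\one\{\Pi\ge1\}]\big)^2}{\Pr\{\Pi\ge1\}}\sim a\,\frac{\big(\E[Xe^{\lambda X}]\big)^2}{\E e^{\lambda X}}=\frac{4\,\sC(K)}{(1-\lambda^2)^2},
\]
where we used dominated convergence. Time-sharing $K$ with the zero measure shows that
\[
\limsup_{D\uparrow2}\frac{S_b(D)}{2-D}\le\frac{(1-\lambda^2)^2}4.
\]
Letting $\lambda\uparrow1$ proves the claim.

\subsubsection*{Part (b)}
Let $L=\log((1-\epsilon)/\epsilon)$, and let $\ell=T-\psi_K(1)$ be the log-likelihood ratio of $X=1$ against $X=0$ in the channel $W_K$. Then
\begin{equation}\label{eq-binary}
\frac{\sD(K)}\epsilon=\E\Big[\frac1{1+e^{\ell-L}}\,\Big|\,X=1\Big].
\end{equation}
Given $X=1$, the mean of $\ell$ is $\psi_K'(1)-\psi_K(1)=\int\gamma\,dK$, and its variance is $\psi_K''(1)\le e^bK(\R)$. The function $\gamma(\lambda)=\int_0^1ue^{\lambda u}du$ is increasing, so the mean is at most $\gamma(b)K(\R)$.

Fix $0<\eta<1$. By Chebyshev's inequality,~\eqref{eq-binary} tends to one as $\epsilon\to0$, uniformly over $K\in\cK_b$ with $K(\R)\le(1-\eta)L/\gamma(b)$. A mixture of distortion at most $\delta\epsilon$ must therefore put weight at least $1-\delta-o(1)$ on measures of larger mass. Since $\sC(K)\ge(1-\epsilon)K(\R)$,
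\[
S_b(\delta\epsilon)\ge(1-\delta-o(1))(1-\eta)L/\gamma(b).
\]

In the other direction, let $K$ have mass $(1+\eta)L/\gamma(b)$, all at the point $b$. Its cost is $(1+\eta+o(1))L/\gamma(b)$, and Chebyshev's inequality shows that~\eqref{eq-binary} tends to zero. Time-sharing $K$, with weight $1-\delta+o(1)$, and the zero measure meets the distortion $\delta\epsilon$. Letting $\eta\to0$ completes the proof. \hfill$\square$

\end{document}
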